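# A Short Proof of Asymptotic Normality for Renewable Composite Quantile Estimation with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Chen, Fang and Lin (2022) on the renewable weighted composite quantile regression (WCQR) estimator. Up to a quadratic error, the estimator reduces to one kernel average of a bounded scalar response. The bias, the variance and the normal limit all come from this average, so no limit theorem for the estimated distribution function is needed. The proof also clarifies the statement. With fixed interpolation nodes, the stated variance is valid in general only if the interpolation remainder may be random. We find the variance for a nonrandom centring and the exact bandwidth condition for that limit, and we show that the remainder can be dropped when the nodes are refined.

**Keywords:** Streaming data, L-estimation, Recursive kernel estimator, Polynomial interpolation

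## 1 Introduction

### 1.1 Problem Setup and Challenges

Consider the model
$$Y=m(X)+\sigma(X)\varepsilon ,$$
with $\varepsilon$ independent of $X$. Independent copies of $(X,Y)$ arrive in chunks $\{(X_{sj},Y_{sj}):1\le j\le n_s\}$, $s=1,2,\dots$. For a point $x$ and a weight function $J$, the target is
$$r=\int_0^1J(\tau)\,Q_{Y|x}(\tau)\,d\tau ,$$
where $Q_{Y|x}$ is the conditional quantile function. Chen, Fang and Lin (2022), cited below as CFL, update kernel estimates of the conditional distribution function (CDF) at finitely many nodes. They interpolate these values and substitute the result into $r$. Their main result, Theorem 4, states that this estimator is asymptotically normal.

A proof faces three difficulties. First, the interpolant need not be monotone or continuous, and $J$ may jump. Second, the values at the nodes are dependent ratios with non-negligible bias. Third, the chunk sizes are arbitrary, the bandwidths need not be monotone, and the kernel need not be bounded or positive.

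### 1.2 Existing Works and Motivations

The related work falls into two groups. The first concerns L-functionals. Linearizing them through a primitive of $J$ is classical; see Boos (1979) and Serfling (1980, Chapter 8). Conditional functionals were studied by Owen (1987), and local L-estimators by Boente and Fraiman (1994). Our Lemma 5 is a quadratic form of Boos's argument that allows nonmonotone functions.

The second group concerns recursive kernel regression, which goes back to Ahmad and Lin (1976) and Devroye and Wagner (1980). Normal limits are given by Roussas and Tran (1992) and Amiri (2013), and for conditional distributions and quantiles by Merai (2027). We borrow the standard device of centring the response before dividing by the density estimate.

CFL first state a limit theorem for the interpolated CDF, their Theorem 3, and base Theorem 4 on it. Their proofs are in a supplement that was not available to us, so our comparison is with the route described in their main text. We know of no other proof of the theorem.

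### 1.3 Contributions and Article Frame

We integrate over the response variable *before* taking any limit. This has two advantages.

1. *Fewer steps.* There is no limit theorem for the CDF, no multivariate limit and no second-order expansion of a ratio. The proof consists of a deterministic inequality, two moment calculations and the scalar Lindeberg theorem.
2. *One expansion for all cases.* The same argument covers fixed nodes with either a random or a nonrandom centring, and it extends to refined nodes.

The statement in CFL needs some care. Its centring contains an unspecified term of order $\Delta^{2l+2}$, where $\Delta$ is the mesh and $l$ the interpolation degree. If that term may be random, the statement is Theorem 2(i) below. If it must be nonrandom, the statement is false for fixed nodes (Example 1), and Theorem 2(ii) is the corrected form. The conventions and nondegeneracy conditions that we make explicit are listed in Remarks 1 and 2.

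Section 2 contains preliminaries, Section 3 the estimator and its reduction, and Section 4 the results. Proofs are in the Appendix, where A.1 and A.2 form the whole proof of the main theorem.

### 1.4 Notations

Fix $x$. Write $F(y)=F_{Y|x}(y)=\mathbb P(Y<y\mid X=x)$ and $f=f_X(x)$, where $f_X$ is the density of $X$. For a kernel $K$, let $K_h=K(\cdot/h)/h$, $k_{2,1}=\int u^2K(u)\,du$ and $k_{0,2}=\int K^2$. Chunk $s$ uses the bandwidth $h_s>0$. Put
$$N_t=\sum_{s\le t}n_s,\quad A_t=\sum_{s\le t}\frac{n_s}{h_s},\quad v_t=\frac{A_t}{N_t^2},\quad b_t=\sum_{s\le t}\frac{n_sh_s^2}{N_t},\quad c_t=\sum_{s\le t}\frac{n_sh_s^4}{N_t}.$$
The nodes are $y_1<\dots<y_q$, with $q\ge l+1$. Let $D=[y_1,y_q]$, let $\Delta$ be the largest gap between adjacent nodes, and let $\|\cdot\|$ be the supremum norm on $D$. The letter $C$ denotes constants that may change from line to line.

## 2 Preliminary

### 2.1 L-Functionals

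Let $J:\mathbb R\to\mathbb R$ be bounded and vanish outside $[\underline\tau,\overline\tau]\subset(0,1)$, and suppose $F(y_1)<\underline\tau$ and $F(y_q)>\overline\tau$. For bounded measurable $H:D\to\mathbb R$, define
$$\Lambda(u)=\int_{-\infty}^uJ(\tau)\,d\tau,\qquad T(H)=y_q\Lambda(1)-\int_D\Lambda(H(y))\,dy .$$
For $\tau\in[\underline\tau,\overline\tau]$ we have $Q_{Y|x}(\tau)=y_q-\int_DI(F(y)\ge\tau)\,dy$. Multiplying by $J(\tau)$ and integrating gives
$$r=T(F).\tag{1}$$

### 2.2 Local Polynomial Interpolation

Let $\mathcal I\varphi(y)=\sum_i\varphi(y_i)L_i(y)$ be the value at $y$ of the polynomial of degree at most $l$ that agrees with $\varphi$ at the $l+1$ nodes nearest to $y$, with ties broken to the left. The functions $L_i$ are piecewise polynomials with finitely many pieces.

We use the textbook error bound (Burden et al., 2015, Theorem 3.3). If a polynomial $p$ of degree less than $k$ agrees with $\varphi\in C^k(D)$ at distinct points $z_1,\dots,z_k\in D$, then
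$$|p(y)-\varphi(y)|\le\frac{\|\varphi^{(k)}\|}{k!}\prod_{i=1}^k|y-z_i|,\qquad y\in D.\tag{2}$$
The $i$th nearest node to $y\in D$ is within distance $i\Delta$. Hence, for $F\in C^{l+1}(D)$,
$$\|\mathcal IF-F\|\le\|F^{(l+1)}\|\,\Delta^{l+1}.\tag{3}$$

## 3 Methodology

### 3.1 The Renewable WCQR Estimator

For a bounded function $g$, let
$$S_t(g)=\frac1{N_t}\sum_{s\le t}\sum_{j\le n_s}\zeta_{sj},\qquad \zeta_{sj}=\frac1fK_{h_s}(X_{sj}-x)\,g(Y_{sj}).$$
The recursions of CFL produce $\widehat F_t(y_i)=S_t(I(\cdot<y_i))/S_t(1)$, in which the factor $f$ cancels. The interpolated CDF and the estimator are
$$H_t=\sum_i\widehat F_t(y_i)L_i,\qquad \widetilde r_t=\int_Dy\;d\Lambda(H_t(y)).$$
They may be defined arbitrarily when $S_t(1)=0$.

**Remark 1.** CFL write the estimator as $\int y\,J(H_t)\,dH_t$, which requires two conventions. We integrate over $D$, because their Remark 1 intends the weight to exclude the extrapolated polynomials. At a jump of $H_t$ we read $J(H_t)\,dH_t$ as $d\Lambda(H_t)$, which is the reading that makes their change of variables from quantiles exact. The second convention is unnecessary when $H_t$ is continuous, for example with equally spaced nodes and odd $l$.

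### 3.2 Reduction to One Kernel Average

Integration by parts, which needs no monotonicity, gives
$$\widetilde r_t=T(H_t)\quad\text{whenever }\widehat F_t(y_1)<\underline\tau\text{ and }\widehat F_t(y_q)>\overline\tau.\tag{4}$$
We will linearize $T$ at a nonrandom function $P$, namely $F$ or $\mathcal IF$. Put
$$\eta_i=I(\cdot<y_i)-F(y_i),\qquad w_i=-\int_DJ(P)L_i\,dy,\qquad g_P=\sum_iw_i\eta_i .$$
Since $S_t$ is linear, we have the exact identities
$$\widehat F_t(y_i)-F(y_i)=\frac{S_t(\eta_i)}{S_t(1)},\qquad -\int_DJ(P)\,(H_t-\mathcal IF)\,dy=\frac{S_t(g_P)}{S_t(1)}.\tag{5}$$
Thus the random part of the linear term is a kernel regression of the single response $g_P(Y)$, whose conditional mean at $x$ is zero.

## 4 Theoretical Analyses

### 4.1 Asymptotic Distributions

**Assumption 1.** The functions $f_X,m,\sigma$ are $C^4$ near $x$, with $f>0$ and $\sigma(x)>0$. The distribution function $F_\varepsilon$ is $C^{\max\{l+1,4\}}$ on an open set containing $(D-m(x))/\sigma(x)$.

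**Assumption 2.** The kernel is symmetric and compactly supported, with $\int K=1$ and $k_{0,2}<\infty$.

**Assumption 3.** $h_t\to0$ and $v_t\to0$.

**Assumption 4.** The function $J$ has finitely many pieces, each $C^1$ up to its endpoints, and vanishes outside $[\underline\tau,\overline\tau]$, where $F(y_1)<\underline\tau<\overline\tau<F(y_q)$. Moreover, $F'(y)>0$ whenever $F(y)$ is a discontinuity point of $J$.

**Remark 2.** These are the assumptions of CFL at an interior point $x$, with three changes.

- We drop their condition $v_t=o(c_t^2)$.
- We place the smoothness of $F_\varepsilon$ on the range of the nodes, where their Remark 1 and their bias formula use it. They state it near the support of $J$, which is a set of probability levels.
- We state the positivity of $\sigma(x)$, and of $F'$ at the jumps of $J$. CFL use both implicitly, in differentiating $F_{Y|x}$ and in dividing by the error density. Example 3 shows that the latter cannot be omitted.

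Some conclusions use two further bandwidth conditions:
$$c_t^2=o(v_t),\tag{B1}$$
$$\pi_t(M):=\frac1{A_t}\sum_{s\le t:\ h_s^2A_t\le M}\frac{n_s}{h_s}\to0\quad\text{for every }M>0.\tag{B2}$$
If $h_s\asymp N_s^{-\gamma}$ with $0<\gamma<1$, then $A_t\asymp N_t^{1+\gamma}$ for any chunk sizes, so Assumption 3 and (B2) hold. At the optimal rate $\gamma=1/5$ we have $c_t\asymp v_t\asymp N_t^{-4/5}$. Then (B1) holds, whereas $v_t=o(c_t^2)$ fails. The latter appears to be (B1) printed upside down.

Following CFL, put
$$B_F(y)=\frac{k_{2,1}}2\Big\{\partial_x^2F_{Y|x}(y)+2\,\partial_xF_{Y|x}(y)\frac{f_X'(x)}{f}\Big\},\qquad C_F(y,z)=\frac{k_{0,2}}f\{F(y\wedge z)-F(y)F(z)\},$$
and $\mathcal I^2C_F(y,z)=\sum_{i,k}L_i(y)L_k(z)C_F(y_i,y_k)$. Define
$$B(P)=-\int_DJ(P)\,\mathcal IB_F\,dy,\qquad \Sigma(P)=\iint_{D^2}J(P(y))J(P(z))\,\mathcal I^2C_F(y,z)\,dy\,dz,$$
$$R_0=-\int_DJ(F)(\mathcal IF-F)\,dy .$$
In CFL's notation, $B(F)=B_{\mathcal I_l,m,x}$, $\Sigma(F)=\Sigma_{\mathcal I_l,m,x}$ and $R_{\mathcal I_l,m,x}=R_0+O(\Delta^{2l+2})$.

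Call $P$ *transversal* if it has finitely many pieces, each $C^1$ up to its endpoints, and each piece has nonzero derivative wherever its value is a discontinuity point of $J$. By Assumption 4, $F$ is transversal. So is $\mathcal IF$ if $J$ is continuous, or if $l\ge1$ and $\Delta$ is small enough (see A.3).

**Theorem 1 (expansion).** *Under Assumptions 1–4, let the nodes be fixed and let $P$ be transversal. Then*
$$\widetilde r_t=T(P)-\int_DJ(P)(\mathcal IF-P)\,dy+B(P)b_t+\sqrt{v_t}\,Z_t+\rho_t^0+O_p(c_t+v_t).\tag{6}$$
*Here $|\rho_t^0|\le2\kappa_P\|\mathcal IF-P\|^2$, where $\kappa_P$ depends only on $P,J,D$. The variable $Z_t$ is a centred sum of independent terms with $\mathbb EZ_t^2\to\Sigma(P)$. Under (B2), $Z_t\xrightarrow{d}N(0,\Sigma(P))$.*

The choices $P=F$ and $P=\mathcal IF$ give the main result.

**Theorem 2.** *Let Assumptions 1–4 hold with fixed nodes, and put $C_0=2\kappa_F\|F^{(l+1)}\|^2+1$.*

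*(i) (Theorem 4 of CFL.) There are random variables $\rho_t$ with $|\rho_t|\le C_0\Delta^{2l+2}$ such that*
$$v_t^{-1/2}\{\widetilde r_t-r-B(F)b_t-R_0-\rho_t\}\xrightarrow{d}N(0,\Sigma(F)).\tag{7}$$

*(ii) The constant $R=T(\mathcal IF)-r$ satisfies $|R-R_0|\le C_0\Delta^{2l+2}$. If (B1) and (B2) hold and $\mathcal IF$ is transversal, then*
$$v_t^{-1/2}\{\widetilde r_t-r-B(\mathcal IF)b_t-R\}\xrightarrow{d}N(0,\Sigma(\mathcal IF)).\tag{8}$$

With fixed nodes, a random term of size $\Delta^{2l+2}$ can absorb fluctuations of size $\sqrt{v_t}$. This is why part (i) needs neither (B1) nor (B2), and why (6) and (8) say more than (7). When the nodes are refined, the formulas of CFL hold with no such term.

**Corollary 3.** *Let Assumptions 1–4, (B1) and (B2) hold. Let $\widetilde r_t$ be computed from $q_t$ nodes with mesh $\Delta_t$ and a fixed range $D$, and suppose that $\|\sum_i|L_i|\|$ stays bounded. If $\Delta_t^{2l+2}+q_tv_t=o(\sqrt{v_t})$, then (7) holds with $\rho_t=0$, with $B(F)$ and $R_0$ computed from the current nodes, and with limiting variance*
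$$\lim_t\Sigma(F)=\iint_{D^2}J(F(y))J(F(z))\,C_F(y,z)\,dy\,dz .$$

### 4.2 The Role of the Conditions

**Example 1 (the remainder in (7) cannot be nonrandom).** Let $X$ be uniform on $[-1,1]$, and let $Y$ be independent of $X$ with standard normal distribution function $\Phi$. Take $x=0$, $l=1$, nodes $\pm2$, $J=2I_{[1/4,3/4]}$, $n_s=1$ and $h_s=s^{-1/10}$. All the assumptions of CFL hold, and so does (B2). The kernel averages have no bias for small bandwidths, so $b_t$ and $c_t$ drop out of the proof of (6). Hence (8) holds without (B1).

By symmetry, for both $P=F$ and $P=\mathcal IF$, the weights $w_1,w_2$ equal minus the length of $\{y\in D:1/4\le P(y)\le3/4\}$. This length is $2\Phi^{-1}(3/4)\approx1.35$ for $F$ and $1/(\Phi(2)-1/2)\approx2.10$ for $\mathcal IF$. Thus $\Sigma(\mathcal IF)\approx2.41\,\Sigma(F)>0$. No nonrandom centring can therefore give the limit in (7).

The next result shows that (B2) is exactly the condition needed for (8).

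**Proposition 4.** *Let Assumptions 1–4 and (B1) hold with fixed nodes. Suppose that $\mathcal IF$ is transversal and $\Sigma(\mathcal IF)>0$. If $v_t^{-1/2}(\widetilde r_t-\alpha_t)\xrightarrow{d}N(0,\Sigma(\mathcal IF))$ for some constants $\alpha_t$, then (B2) holds.*

**Example 2 ((B2) is not automatic).** Let $n_s=1$ and $h_s=s^{-\gamma}$, except that $h_s=s^{-3/2}$ when $s$ is a power of 2. For $0<\gamma<1/4$ we have $A_t\asymp t^{3/2}$, $v_t\asymp t^{-1/2}$ and $c_t\asymp t^{-4\gamma}$. The last exceptional index carries a share of $A_t$ bounded away from zero and has $h_s^2A_t\to0$, so (B2) fails. Yet $\gamma=1/5$ satisfies Assumption 3 and (B1), and $\gamma=1/20$ satisfies the bandwidth assumption of CFL.

**Example 3 (positivity at jumps).** Let $J=I_{[\underline\tau,\overline\tau]}$ and $l=2$. Let $F(y)=\underline\tau+y^3$ near $0$, with $F'>0$ at the other jump, and take the nodes from $\Delta(\mathbb Z+\frac12)$. For small $\Delta$ and $0<y<\Delta/4$,
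$$\mathcal IF(y)-\underline\tau=\tfrac32\Delta y^2+\tfrac14\Delta^2y-\tfrac38\Delta^3\le-\tfrac7{32}\Delta^3 .$$
The function $\Lambda(\mathcal IF)-\Lambda(F)-J(F)(\mathcal IF-F)$ is therefore at least $7\Delta^3/32$ on this interval. It is nonnegative near $0$, where $\Lambda$ is convex, and its integral elsewhere is $O(\Delta^6)$. So $|R-R_0|\ge7\Delta^4/128-O(\Delta^6)$. Since $\widetilde r_t\to r+R$ in probability, (7) cannot hold with a remainder $O(\Delta^6)$.

## Appendix: Lemmas and Proofs

### A.1 Two Lemmas

**Lemma 5.** *If $P$ is transversal, there is a constant $\kappa_P$ such that every bounded measurable $H$ satisfies*
$$\Big|T(H)-T(P)+\int_DJ(P)(H-P)\,dy\Big|\le\kappa_P\|H-P\|^2 .$$

*Proof.* Put $\delta=\|H-P\|$, and let $\tau$ range over the finitely many discontinuity points of $J$. The function $J$ is bounded and is Lipschitz between these points. Hence, at every $y\in D$,
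$$|\Lambda(H)-\Lambda(P)-J(P)(H-P)|=\Big|\int_P^H\{J(u)-J(P)\}\,du\Big|\le C\delta^2+C\delta\sum_\tau I(|P-\tau|\le\delta).$$
On each closed piece, $P-\tau$ has only simple zeros, and so finitely many. By compactness, $|P-\tau|$ is at least a positive constant times the distance to these zeros, or at least a positive constant if there are none. Thus $\{|P-\tau|\le\delta\}$ has length at most $C\delta$. Integrating over $D$ finishes the proof. ∎

Call $g$ a *step function* if it is a finite linear combination of $1$ and indicators $I(\cdot<z)$ with $z\in D$. For such $g$, put
$$\mu_g(u)=\frac{f_X(u)}f\,\mathbb E[g(Y)\mid X=u],\qquad \beta(g)=\frac{k_{2,1}}2\mu_g''(x),\qquad \omega(g)=\frac{k_{0,2}}f\mu_{g^2}(x).$$

**Lemma 6.** *Under Assumptions 1–3, every step function $g$ satisfies*
$$S_t(g)=\mu_g(x)+\beta(g)b_t+\sqrt{v_t}\,Z_t(g)+O_p(c_t+v_t),$$
*where $Z_t(g)$ is a centred sum of independent terms with $\mathbb EZ_t(g)^2\to\omega(g)$. Under (B2), $Z_t(g)\xrightarrow{d}N(0,\omega(g))$.*

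*Proof.* We have $\mathbb P(Y<z\mid X=u)=F_\varepsilon((z-m(u))/\sigma(u))$ near $x$, and $g^2$ is also a step function. So $\mu_g$ and $\mu_{g^2}$ are $C^4$ on a compact neighbourhood $V$ of $x$ that does not depend on $g$. Choose $s_0$ such that $x+h_s\operatorname{Supp}K\subset V$ for $s>s_0$. For these $s$, Taylor's formula and the symmetry of $K$ give
$$\mathbb E\zeta_{sj}=\int K(u)\mu_g(x+h_su)\,du=\mu_g(x)+\beta(g)h_s^2+O(h_s^4),$$
$$\operatorname{Var}\zeta_{sj}=\frac1{fh_s}\int K^2(u)\mu_{g^2}(x+h_su)\,du-(\mathbb E\zeta_{sj})^2=\frac{\omega(g)}{h_s}+O(1).\tag{9}$$
Since $h_s\to0$, we have $A_t/N_t\to\infty$, that is, $1/N_t=o(v_t)$. The first $s_0$ chunks contribute $O_p(1/N_t)$ to the expansion. Summing over the others proves it, with
$$Z_t(g)=A_t^{-1/2}\sum_{s_0<s\le t}\sum_{j\le n_s}(\zeta_{sj}-\mathbb E\zeta_{sj}),\qquad \mathbb EZ_t(g)^2=\omega(g)+O(N_t/A_t).$$

For the normal limit we use Lindeberg's theorem (van der Vaart, 1998, Proposition 2.27). It states that row sums of independent centred variables $\xi$ converge to $N(0,\omega)$ if $\sum\mathbb E\xi^2\to\omega$ and $\sum\mathbb E[\xi^2I(|\xi|>\epsilon)]\to0$ for every $\epsilon>0$.

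The means $\mathbb E\zeta_{sj}$ are bounded and $A_t\to\infty$. So, for large $t$, the event $|\zeta_{sj}-\mathbb E\zeta_{sj}|>\epsilon\sqrt{A_t}$ implies both $|\zeta_{sj}|>\epsilon\sqrt{A_t}/2$ and $|\zeta_{sj}-\mathbb E\zeta_{sj}|\le2|\zeta_{sj}|$. Also $|\zeta_{sj}|\le C|K_{h_s}(X_{sj}-x)|$, and $f_X$ is bounded on $V$. Hence, for some $\epsilon'>0$ and every $M$, the Lindeberg sum is at most
$$\frac C{A_t}\sum_{s\le t}\frac{n_s}{h_s}\int K^2I\big(|K|>\epsilon'h_s\sqrt{A_t}\big)\le C\pi_t(M)+C\int K^2I\big(|K|>\epsilon'\sqrt M\big).$$
Let $t\to\infty$ and then $M\to\infty$. ∎

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $d_t=(c_t+v_t)^{1/2}$. Then $d_t\to0$, and $b_t\le d_t$ by Cauchy–Schwarz. Since $\mu_1(x)=1$ and $\mu_{\eta_i}(x)=0$, Lemma 6 shows that $S_t(1)-1$ and each $S_t(\eta_i)$ are $O_p(d_t)$. By (5),
$$\|H_t-\mathcal IF\|=O_p(d_t),\qquad -\int_DJ(P)(H_t-\mathcal IF)\,dy=S_t(g_P)+O_p(d_t^2).$$
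In particular, (4) applies with probability tending to one. On that event, Lemma 5 gives
$$\widetilde r_t=T(P)-\int_DJ(P)(\mathcal IF-P)\,dy+S_t(g_P)+O_p(d_t^2)+e_t,$$
where
$$|e_t|\le\kappa_P\|H_t-P\|^2\le2\kappa_P\|\mathcal IF-P\|^2+O_p(d_t^2).$$
Let $\rho_t^0$ be $e_t$ truncated at $\pm2\kappa_P\|\mathcal IF-P\|^2$, so that $e_t-\rho_t^0=O_p(d_t^2)$.

Now apply Lemma 6 to $g_P$. We have $\mu_{g_P}(x)=0$. The product rule gives $\beta(\eta_i)=B_F(y_i)$, and $\mathbb E[\eta_i(Y)\eta_k(Y)\mid X=x]=F(y_i\wedge y_k)-F(y_i)F(y_k)$. Therefore
$$\beta(g_P)=\sum_iw_iB_F(y_i)=B(P),\qquad \omega(g_P)=\sum_{i,k}w_iw_kC_F(y_i,y_k)=\Sigma(P).$$
This proves the theorem with $Z_t=Z_t(g_P)$. ∎

*Proof of Theorem 2.* (i) Take $P=F$. By (1), (3) and (6),
$$\widetilde r_t-r-B(F)b_t-R_0-\rho_t^0=\sqrt{v_t}\,Z_t+O_p(c_t+v_t),\qquad|\rho_t^0|\le(C_0-1)\Delta^{2l+2}.$$
Under (B1) and (B2), the error is $o_p(\sqrt{v_t})$ and (7) holds with $\rho_t=\rho_t^0$.

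Without these conditions, the right side still tends to zero in probability. Write it as $\sqrt{v_t}Z+e_t'$, where $Z$ is any $N(0,\Sigma(F))$ variable, for example a function of $X_{11}$. Then $e_t'\to0$ in probability, and (7) holds with $\rho_t=\rho_t^0+e_t'I(|e_t'|\le\Delta^{2l+2})$.

(ii) The bound on $R-R_0$ is Lemma 5 with $P=F$ and $H=\mathcal IF$, combined with (3). For (8), take $P=\mathcal IF$ in (6). The integral and $\rho_t^0$ vanish, and the error is $o_p(\sqrt{v_t})$ by (B1). ∎

### A.3 Proofs of the Complementary Results

*Transversality of $\mathcal IF$.* For continuous $J$ there is nothing to check. Otherwise let $l\ge1$, and let $p$ be a polynomial piece of $\mathcal IF$. By Rolle's theorem, $p'$ agrees with $F'$ at $l$ points between the nodes that define $p$. So (2) gives $|p'-F'|\le C\Delta^l$ on the closure of the piece.

Suppose $p(y)=\tau$ is a discontinuity point of $J$. By (3), as $\Delta\to0$, such a $y$ approaches the unique solution of $F=\tau$, where $F'>0$. Hence $p'(y)>0$ for small $\Delta$. ∎

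*Proof of Corollary 3.* Take $P=F$. The sums $\sum_i|w_i|$ are bounded. The bounds in the proof of Lemma 6 depend on $g$ only through $\sup|g|$, the $C^4(V)$ norm of $\mu_g$ and the $C^1(V)$ norm of $\mu_{g^2}$. They are therefore uniform over all the functions $\eta_i$ and $g_F$ that occur.

Since $\max_iZ_t(\eta_i)^2\le\sum_iZ_t(\eta_i)^2=O_p(q_t)$, we get $\|H_t-\mathcal IF\|^2=O_p(c_t+q_tv_t)$. The proof of Theorem 1 then gives (6) with error $O_p(c_t+q_tv_t)$. This error and $\rho_t^0$ are both $o_p(\sqrt{v_t})$.

Finally, $\sum_iL_i=1$, and $L_i(y)=0$ if $|y-y_i|>(l+1)\Delta_t$. As $C_F$ is uniformly continuous on $D^2$, it follows that $\mathcal I^2C_F\to C_F$ uniformly. So the variance of $Z_t(g_F)$ has the stated limit, and the Lindeberg bound applies unchanged. ∎

*Proof of Proposition 4.* We adapt Feller's argument for the necessity of Lindeberg's condition (Feller, 1971, Section XV.6). Take $P=\mathcal IF$, $g=g_P$ and $\Sigma=\Sigma(P)$. By (6) and the hypothesis, $|\mathbb Ee^{i\theta Z_t}|^2\to e^{-\theta^2\Sigma}$ for every real $\theta$.

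For $s_0<s\le t$, let $\xi,\xi'$ be independent copies of $\zeta_{s1}/\sqrt{A_t}$, and put
$$a_{st}=1-|\mathbb Ee^{i\theta\xi}|^2=\mathbb E[1-\cos\theta(\xi-\xi')].$$
By (9) and the compact support of $K$,
$$a_{st}\le\theta^2\operatorname{Var}\xi\le\frac{\theta^2}{A_t}\Big(\frac\Sigma{h_s}+C\Big),\qquad a_{st}\le4\,\mathbb P(\xi\ne0)\le C_1h_s,$$
with $C_1$ independent of $\theta$. Multiplying the two bounds shows that $\max_sa_{st}\to0$. Since $\prod_s(1-a_{st})^{n_s}\to e^{-\theta^2\Sigma}$, it follows that $\sum_sn_sa_{st}\to\theta^2\Sigma$.

Use the second bound when $h_s^2A_t\le M$, so that $h_s\le M/(h_sA_t)$, and the first bound otherwise. This gives
$$\theta^2\Sigma\le\theta^2\Sigma\,\{1-\pi_t(M)\}+C_1M\pi_t(M)+o(1).$$
Choosing $\theta^2\Sigma>C_1M$ yields $\pi_t(M)\to0$. ∎
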